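# A Cube-Root Threshold for Cluster-Structured Transfer Learning in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources that cluster around a target should make transfer learning easier. Yin et al. (2026) state an error bound $R$ for their procedure Trans-GLMC in which the cluster enters only through its radius and total sample size. We show that this bound fails in logistic regression under the stated assumptions, and we identify the missing term. Let $n_0$ be the target sample size, $n$ the size of each cluster source, $p$ the dimension, $s$ the sparsity, and $T$ the bias term of the unclustered bound. The missing term is
$$\Delta=\min\{(\log p/n)^{3/4},\ T,\ (s\log p/n_0)^{1/2}\}.$$
We assume bounded covariates, coefficient norms and cluster radius, and polynomial growth conditions. An exponential-time estimator then has error $O(R+\Delta)$, which improves to $O(R)$ when the radius is below a small constant. Conversely, suppose the allowed $\ell_1$ distances to the target are at least 2 inside the cluster and 20 outside it, the two groups have comparable total sizes much larger than $n_0$, and $p$ is at least the fourth power of the total sample size. For large enough regularity constants, every estimator then has worst-case error at least of order $\Delta$, even when the cluster is known. In this regime, when $R$ is dominated by its target term and improves on the unclustered and target-only rates, it is attainable exactly when $n\gtrsim n_0^{1/3}(\log p)^{2/3}$. A separate example, with three large sources and no covariate shift, shows that Trans-GLMC can be inconsistent while its unclustered counterpart is consistent.

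## 1 Introduction

When a small target study is supplemented by several auxiliary datasets, some of them are usually much closer to the target than the rest. It is tempting to treat these close sources as one large sample. This paper asks when many small close sources are in fact worth as much as one large one.

Most high-dimensional transfer methods fit a pooled model and then correct it on the target (Bastani, 2021; Li, Cai and Li, 2022). For generalized linear models, Tian and Feng (2023) analyzed such a method, Trans-GLM, under an $\ell_1$ condition on weighted covariance matrices. Li, Zhang, Cai and Li (2024) and He et al. (2024) reduce the reliance on this type of condition by estimating each source's contrast, which calls for large individual sources. Lower bounds involving many sources, such as those of Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026), measure the cost of not knowing which sources are useful. In our setting this is known.

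Our starting point is the work of Yin et al. (2026), who were motivated by suicide-risk prediction across 27 hospitals. Their Trans-GLMC inserts a fit on the target's cluster between the two stages of Trans-GLM. Their Theorem 4.1 retains the covariance condition of Tian and Feng and asserts a better rate. The condition concerns the pool of all sources, however, and the proof uses its consequence for the cluster alone.

We show that no change of estimator closes this gap. For logistic regression with a cluster of constant radius, in the regimes specified in Section 4, the bound needs a fourth term. That term depends on the size $n$ of an individual cluster source, and we determine it up to constants. It decays as $(\log p/n)^{3/4}$, which produces the cube-root threshold of the title. For very small sources it cancels the whole claimed gain over Trans-GLM. It disappears when the cluster radius falls below a small constant.

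The lower bound uses the second-moment method (Ingster and Suslina, 2003). It hides a sparse perturbation in both the design and the coefficients, as Cai and Guo (2017) do for confidence intervals. The new element is a tilt of the covariate law that cancels the signal while preserving the weighted covariance condition. The upper bound follows the tradition of estimation by testing (Birgé, 2006), with a reweighted score that reduces the remaining bias to a quadratic form.

Section 2 gives a motivating example. Section 3 sets up the problem and describes our estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the supplement.

## 2 Motivating Example: Three Large Sources

Let $\sigma(u)=1/(1+e^{-u})$. An average of logistic curves is generally not logistic (see Gail et al., 1984). The resulting lack of fit can be absorbed by covariates that have no effect at any site.

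Let $x_1$ be uniform on $[-1,1]$ and put $\Phi(b)=\mathbb E[x_1\sigma(bx_1)]$. Fix a small $h>0$ and set $b_0=1$, $b_1=1+h$, $b_2=1+2h$. Define $b_3$ and $b_*$ by
$$\Phi(b_1)+\Phi(b_2)+\Phi(b_3)=3\Phi(1),\qquad 2\Phi(b_*)=\Phi(b_1)+\Phi(b_2).$$
Then $b_3=1-3h+O(h^2)$ and $b_1<b_*<b_2$. Site $k\in\{0,1,2,3\}$ follows a logistic model with coefficient $b_ke_1$. Site 0 is the target, and sources 1 and 2 form its cluster.

The function $\sigma(b_*z)$ has a pole at $z=i\pi/b_*$. None of the functions $1$, $z\sigma'(z)$, $\sigma(b_0z),\dots,\sigma(b_3z)$ has one there. Hence some continuous $f:[-1,1]\to[-\frac12,\frac12]$ is orthogonal to these six functions and has $\mathbb E[f(x_1)\sigma(b_*x_1)]\ne0$. Given $x_1$, let $x_2,\dots,x_p$ be independent signs with mean $f(x_1)/\sqrt{p-1}$. All sites share this covariate law. The target has $\lceil\sqrt p\rceil$ observations, and each source has $p^4$.

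At the population level, pooling all four sites returns the target coefficient exactly. Pooling only the cluster creates a bias of constant norm, spread over $p-1$ coordinates, which the target sample cannot remove. Proposition 4 makes this precise. Here the fault lies with the procedure. With small sources, the data themselves are insufficient.

## 3 Cluster-Structured Transfer Learning for Logistic Regression

### 3.1 Notation and problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantities $L,\gamma$ of Section 4.1.

Site $k\in\{0,\dots,K\}$ supplies $n_k$ independent observations with $\mathbb P(y=1\mid x)=\sigma(x^\top\beta^{(k)})$, and $\mathbb E_k$ denotes expectation at that site. Sites are independent, and their covariate laws are unknown. The target coefficient $\beta=\beta^{(0)}$ has at most $s\ge1$ nonzero entries. The contrasts $\delta_k=\beta^{(k)}-\beta$ satisfy $\|\delta_k\|_1\le d$.

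The target's cluster is known. It consists of sources $1,\dots,m$, each of size $n$ and with $\|\delta_k\|_1\le d_{\mathcal C}$. Put $n_{\mathcal C}=mn$, let $n_{\mathcal O}$ be the total size of the other sources, and set $N=n_0+n_{\mathcal C}+n_{\mathcal O}$ and $\alpha_k=n_k/N$.

Let $\beta^{\mathcal A}$ minimize the population logistic loss pooled with weights $\alpha_k$. With $\bar\sigma(u,v)=\int_0^1\sigma'(u+t(v-u))\,dt$, define
$$\widetilde\Sigma=\sum_k\alpha_k\mathbb E_k[\bar\sigma(x^\top\beta,x^\top\beta^{\mathcal A})xx^\top],\qquad \widetilde\Sigma_k=\mathbb E_k[\bar\sigma(x^\top\beta,x^\top\beta^{(k)})xx^\top].$$
These are the weighted matrices of Yin et al. They satisfy
$$\mathbb E_k[\{y-\sigma(x^\top\beta)\}x]=\widetilde\Sigma_k\delta_k.\tag{1}$$

### 3.2 Existing estimators

Put $\phi(d,n)=d\wedge d^{1/2}(\log p/n)^{1/4}$ and $T=\phi(d,n_0)$. Trans-GLM fits an $\ell_1$-penalized model to all sites and adds an $\ell_1$-penalized correction fitted on the target. Tian and Feng (2023, Theorem 1) bound its error by a multiple of $(s\log p/N)^{1/2}+T$. Their result applies under Assumptions 1 and 2 below, with large enough penalty constants, when $d\lesssim\sqrt s$, $d\ll(n_0/\log p)^{1/2}$, $n_0\gtrsim\log p$ and $N-n_0\gtrsim s\log p$.

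Trans-GLMC adds an intermediate correction, fitted on the target and its cluster. Each of its penalties $\lambda_1,\lambda_2,\lambda_3$ has order $(\log p/n')^{1/2}$, where $n'$ is the sample size of that stage. The rate asserted for it is
$$R=\Big(\frac{s\log p}{N}\Big)^{1/2}+\phi(d,n_{\mathcal C}+n_0)+\phi(d_{\mathcal C},n_0).\tag{2}$$

### 3.3 A screening estimator

Our estimator uses the cluster to discard candidates. Each site's data are divided into a fixed number of folds, and every operation uses fresh folds. To *select* from a finite list means to minimize the empirical logistic loss over it.

**Step 1.** (Candidate list.) Estimate $\beta^{\mathcal A}$ from all sites. Cover an $\ell_1$ ball of radius $O(d)$ around the estimate by a finite list $\mathcal B$.

**Step 2.** (Cluster screening.) For each $b\in\mathcal B$, estimate a cluster score $\Psi(b)$ in every direction $w$ joining two candidates. Discard $b$ if the score exceeds an allowance $h_b(w)$ for the bias that the assumptions permit.

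**Step 3.** (Target selection.) Thin the survivors to a small cover, and select from it on the target.

When $d_{\mathcal C}$ is not small, Steps 2 and 3 are repeated a fixed number of times, with each output serving as the pilot for the next round. Section S.3 specifies $\Psi$ and $h_b$. The procedure uses $s,d,d_{\mathcal C},L,\gamma$ and takes exponential time.

## 4 Theoretical Results

### 4.1 Assumptions

Fix $L\ge1$ and $\gamma\in(0,1)$. All other parameters may vary with $p\to\infty$.

**Assumption 1** (Regular designs and coefficients). At every site, $x$ has mean zero, $\|x\|_\infty\le1$, $\|v^\top x\|_{\psi_2}\le L\|v\|$ for all $v$, and $\mathbb E_k xx^\top\succeq I/L$. Also $\|\beta^{(k)}\|\le L$.

**Assumption 2** (Weighted covariance condition). $\max_k\|\widetilde\Sigma^{-1}\widetilde\Sigma_k\|_1\le L$.

**Assumption 3** (Sizes). $\min_kn_k\ge\log p$, $\ n_{\mathcal C}\ge n_0\vee s\log p$, $\ N\le p^{1/\gamma}$, $\ T\le p^{-\gamma}$, and $d_{\mathcal C}\le d\wedge L$.

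Together these imply the model and sample-size hypotheses of Theorem 4.1 of Yin et al. Assumption 2 is their Assumption 4.4, and the first branch of their Assumption 4.3 holds because $\sigma'\le1/4$.

Let $\mathcal M$ be the class of models from Section 3.1 that satisfy Assumptions 1 and 2. Define
$$\Delta=\min\Big\{\Big(\frac{\log p}{n}\Big)^{3/4},\ T,\ \Big(\frac{s\log p}{n_0}\Big)^{1/2}\Big\}.$$

### 4.2 Lower bound

**Theorem 1** (An unavoidable fourth term). *Suppose Assumption 3 holds, $m$ is even, and*
$$d_{\mathcal C}\ge2,\quad d\ge20,\quad s\ge2,\quad n_0=o(n_{\mathcal C}),\quad \gamma\le n_{\mathcal O}/n_{\mathcal C}\le1/\gamma,\quad N\le p^{1/4}.$$
*There are $L_0(\gamma)$ and $c>0$ such that, for $L\ge L_0(\gamma)$ and all large $p$,*
$$\inf_{\widehat\beta}\ \sup_{\mathcal M}\ \mathbb P(\|\widehat\beta-\beta\|\ge c\Delta)\ge\tfrac12 .$$
*This holds already for models with two well-separated clusters: $\ell_1$ distances are at most 2 within each cluster and at least 5 between them.*

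In the hard models, the target and its cluster share a group of weak risk factors. At each cluster source, a few other covariates mask the effect of these factors. The masking covariates change from one pair of sources to the next, and no pair is large enough to find them.

### 4.3 Estimation error bound

**Theorem 2** (A matching correction). *Under Assumption 3, for all large $p$, there is an estimator such that, with probability at least $1-N^{-1}$ under every model in $\mathcal M$,*
$$\|\widehat\beta-\beta\|\le C(R+\Delta).$$
*There is also $c_*=c_*(L,\gamma)>0$ such that the bound improves to $CR$ when $d_{\mathcal C}\le c_*$.*

The two cases differ because $\widetilde\Sigma$ depends on the unknown $\beta$. By (1), Assumption 2 places the cluster score in the image under $\widetilde\Sigma$ of an $\ell_1$ ball. For small $d_{\mathcal C}$, this set moves with $\beta$ more slowly than the score does, so it locates $\beta$. For larger $d_{\mathcal C}$, the two movements can cancel.

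Call a rate *attainable* if some estimator has error at most a constant times that rate, with probability at least $2/3$, throughout $\mathcal M$. The two theorems give the following.

**Corollary 3** (Cube-root threshold). *Under the conditions of Theorem 1, $R$ is attainable if and only if $\Delta\lesssim R$. If $\Delta\gtrsim R$, the minimax rate is $\Delta$. In particular, if $d\to\infty$, $s\gg(n_0/\log p)^{1/2}$ and $R\asymp(\log p/n_0)^{1/4}$, then $R$ is attainable if and only if*
$$n\gtrsim n_0^{1/3}(\log p)^{2/3}.$$

For example, take $n_0\asymp p^{1/12}$, $n_{\mathcal C}=n_{\mathcal O}\asymp n_0^2$, $s\asymp n_0^{0.9}$, $d=n_0^{0.4}$ and $d_{\mathcal C}=2$. This is the kind of regime in which Yin et al. predict a strict gain. Up to logarithms, (2) equals $n_0^{-1/4}$ for every $n$, and the Trans-GLM bound is $n_0^{-1/20}$. The minimax rate, also up to logarithms, is as follows.

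| Size of each cluster source | Minimax error |
|---|---|
| $\log p\le n\le n_0^{1/15}$ | $n_0^{-1/20}$, so Trans-GLM is optimal |
| $n_0^{1/15}\le n\le n_0^{1/3}$ | $n^{-3/4}$ |
| $n\ge n_0^{1/3}$ | at most $n_0^{-1/4}$ |

### 4.4 Inconsistency of Trans-GLMC

Even where (2) is attainable, Trans-GLMC need not attain it.

**Proposition 4.** *For every sufficiently small fixed $h>0$, the model of Section 2 satisfies Assumptions 1–3 for large $p$, with $s=1$, $d_{\mathcal C}=2h$, $d=4h$, and $L,\gamma$ independent of $h$. In particular, $R\to0$ and Trans-GLM is consistent. For any penalties of the orders in Section 3.2, the error of Trans-GLMC exceeds a constant $c(h)>0$ with probability tending to one.*

## 5 Discussion

The step that fails in the proof of Yin et al. is the assertion, in their Section S.3.2, that the cluster's pooled optimum lies within $\ell_1$ distance $d_{\mathcal C}$ of the target. Imposing Assumption 2 a second time, for the target and its cluster alone, justifies this up to a constant. Theorem 1 shows that some additional hypothesis is needed for any estimator. Theorem 2 shows that, with a different estimator, a small radius or moderately large sources is enough. These are worst-case statements and do not contradict the empirical findings of that paper.

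Several questions remain. We do not locate the transition between $d_{\mathcal C}=c_*$ and $d_{\mathcal C}=2$, and we do not treat unbounded $d_{\mathcal C}$. The lower bound uses $p\ge N^4$ and covariate laws that differ across sites. We do not know whether the rates of Theorem 2 can be reached in polynomial time.

## Supplementary Materials

### S.1 Technical lemmas

"With high probability" means with probability at least $1-p^{-A}$, where the fixed exponent $A$ can be made as large as needed by enlarging constants. Standard tools (Maurey's covering bound and the Hoeffding, Bernstein and VC inequalities) can be found in Vershynin (2018). We use three facts.

**(F1)** Under Assumption 1, for any mixture of the covariate laws and any $b,b'$ of bounded norm, the matrix $\mathbb E[\bar\sigma(x^\top b,x^\top b')xx^\top]$ has eigenvalues in $[c,C]$. It is Lipschitz in $(b,b')$ in operator norm.

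For the lower bound, Cauchy–Schwarz shows that the event $|x^\top b|\vee|x^\top b'|>M$ carries at most half of $\mathbb E(v^\top x)^2$ when $M$ is a large constant. The rest follows from bounded third moments and the fact that $\bar\sigma$ is bounded and Lipschitz.

**(F2)** Under Assumption 1, every pooled population minimizer has norm at most $C$. With Assumption 2, $\|\beta^{\mathcal A}-\beta\|_1\le Ld$.

Indeed, the loss of $b$ at site $k$ is at least $\mathbb E_k[\sigma'(x^\top\beta^{(k)})|x^\top b|]\ge c\|b\|$, while the loss at zero is $\log2$. The second claim follows from the score equation $\widetilde\Sigma(\beta^{\mathcal A}-\beta)=\sum_k\alpha_k\widetilde\Sigma_k\delta_k$.

**(F3)** An $\ell_1$ ball of radius $D$ contains a Euclidean $t$-net of log-cardinality at most $C(D/t)^2\log p$.

**Lemma S.1** (Selection). *Consider a weighted average of logistic losses of independent observations, with weights at most $C/n'$ and population minimizer $\beta^*$. Let $\mathcal B$ be a fixed finite list of vectors of bounded norm. With high probability, the selected element $\widehat b$ satisfies*
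$$\|\widehat b-\beta^*\|\lesssim \operatorname{dist}(\beta^*,\mathcal B)+\{\log(p|\mathcal B|)/n'\}^{1/2}.$$

*Proof.* Call the last term $\nu$. The losses of one observation at $b$ and $\beta^*$ differ by at most $|x^\top(b-\beta^*)|$. By Hoeffding's inequality and a union bound, the empirical excess loss is within $C\nu\|b-\beta^*\|$ of its mean for all $b\in\mathcal B$. By (F1), that mean has order $\|b-\beta^*\|^2$. Comparing $\widehat b$ with the nearest element of $\mathcal B$ gives the claim. ∎

For a list $\mathcal B$, let $\mathcal W$ be the set of its normalized nonzero differences. Let $G\sim N(0,I_p)$.

**Lemma S.2** (Screening). *Let $\xi\ge R$, and let $\mathcal B$ be a finite list of vectors of bounded norm that contains $b^\circ$ with $\|b^\circ-\beta\|\le\xi$. Suppose a map $\Psi$, seminorms $h_b$ and a constant $c_0>0$ satisfy the following for all $b,b'\in\mathcal B$ and unit vectors $w$:*

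- *(a) $\{\Psi(b')-\Psi(b)\}^\top(b-b')\ge c_0\|b-b'\|^2$;*
- *(b) $|h_b(w)-h_{b'}(w)|\le c_0\|b-b'\|/16$, $\ h_b(w)\le Cd_{\mathcal C}$, and $\mathbb Eh_b(G)\le Cd_{\mathcal C}\sqrt{\log p}$;*
- *(c) $|\Psi(b^\circ)^\top w|\le h_{b^\circ}(w)+\xi$;*
- *(d) estimates of $\Psi(b)^\top w$ and $h_b(w)$, accurate to within $\xi$, are available on $\mathcal B\times\mathcal W$.*

*Then a fresh target fold yields an estimator with error $O(\xi)$, with high probability.*

*Proof.* Keep $b$ if the estimates satisfy $|\Psi(b)^\top w|\le h_b(w)+3\xi$ for all $w\in\mathcal W$. Then $b^\circ$ survives, and every survivor satisfies the exact inequality with $5\xi$ in place of $3\xi$.

If $d_{\mathcal C}\le(\log p/n_0)^{1/2}$, then $d_{\mathcal C}\le\xi$. By (a) and (b), every survivor is within $C\xi$ of $b^\circ$, and we return any of them.

Otherwise, let $t\ge t_0=(1+40/c_0)\xi$. Consider survivors that lie within $2t$ of a given survivor $b_0$ and are pairwise more than $t$ apart. For two of them, with $w=(b-b')/\|b-b'\|$,
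$$c_0\|b-b'\|\le h_b(w)+h_{b'}(w)+10\xi\le2h_{b_0}(w)+c_0t/2.$$
Hence $h_{b_0}(b-b')\ge c_0t^2/4$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that a subset of a Euclidean ball of radius $t$ that is $\tau$-separated in a seminorm $h$ has log-cardinality at most $C\{t\,\mathbb Eh(G)/\tau\}^2$. Our set therefore has log-cardinality at most $Cd_{\mathcal C}^2\log p/t^2$.

Let $P(t)$ be the size of a smallest $t$-cover of the survivors by survivors. We have shown that $\log P(t)\le\log P(2t)+Cd_{\mathcal C}^2\log p/t^2$. Summing over dyadic scales gives
$$\log P(t_0)\lesssim d_{\mathcal C}^2\log p/\xi^2\le n_0\xi^2,$$
because $\xi\ge\phi(d_{\mathcal C},n_0)$. In this case we also have $\log p\le n_0\xi^2$. Apply Lemma S.1 to a smallest $t_0$-cover. ∎

### S.2 Proof of Theorem 1

**Step 1: Numerical constants.** Put $b_0=4$ and $b_1=4+t$. For $t>0$ and $\epsilon\ge0$, consider the linear system
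$$\bar\rho_1\sigma'(b_0)+\bar\rho_2\sigma'(\epsilon b_0)=\sigma''(b_0),\qquad \bar\rho_1\bar\sigma(b_0,b_1)+\bar\rho_2\bar\sigma(\epsilon b_0,\epsilon b_1)=-\sigma'(b_0)/t.\tag{S.1}$$
Define
$$F(b)=\partial_1\bar\sigma(b_0,b)-\bar\rho_1\bar\sigma(b_0,b)-\bar\rho_2\bar\sigma(\epsilon b_0,\epsilon b),$$
$$D=2\partial_2\bar\sigma(b_0,b_1)+\tanh(b_1/2)\,\bar\sigma(b_0,b_1).$$
Recall that $\sigma''(u)=-\tanh(u/2)\sigma'(u)$. At $\epsilon=0$ the system is nonsingular, and
$$\bar\rho_1=\frac{\sigma'(4)(1/t-\tanh2)}{\sigma'(4)-\bar\sigma(4,b_1)}.$$
The denominator is positive, so $\bar\rho_1<0$ for $t>\coth2\approx1.037$.

At $\epsilon=0$ and $t=\coth 2$, we have $\bar\rho_1=0$, $\bar\rho_2=4\sigma''(4)<0$, and $F(b)=\partial_1\bar\sigma(4,b)-\sigma''(4)$. Using $\partial_1\bar\sigma(u,v)=\{\sigma'(u)-\bar\sigma(u,v)\}/(u-v)$, we obtain, to four decimals,
$$F(-6)=0.0090,\quad F(-1)=-0.0080,\quad F(0)=-0.0087,\quad F(4)=0.0085,\quad D=0.0019.$$
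Fix $t\in(\coth2,1.1)$ close to $\coth 2$, and then a small $\epsilon>0$, so that (S.1) is nonsingular, $\bar\rho_1$ and $\bar\rho_2$ are negative, and these five signs persist.

**Step 2: Parameters depending on $p$.** For a constant $c_1\le0.1$ chosen in Step 7, set
$$j=\Big\lceil\frac{n_0\Delta^2}{2\log p}\Big\rceil,\qquad \ell=\lceil\Delta^{-2/3}\rceil,\qquad a=\frac{c_1}{\sqrt\ell},\qquad \eta=a^3.$$
Since $N^{-3/4}\le\Delta\le p^{-\gamma}$, we have $\ell\to\infty$, $\ell\le2\sqrt N$, $a\sqrt{\log p}\to0$, and $c_1^3\Delta/3\le\eta\le c_1^3\Delta$. The definition of $\Delta$ also gives
$$j\le(s-1)\wedge p^{1/4},\qquad \eta\sqrt j\le c_1^3(1+d)\le d/2.$$

Let $g$ and $\zeta$ be independent sums of $j$ and $\ell$ fair signs, each normalized to have variance one. Write $\mathbb E_\zeta$ for expectation over $\zeta$ under this law, and put
$$\mu_0=\mathbb E_\zeta\sigma(b_1+a\zeta),\qquad \mu_1=\mathbb E_\zeta[\zeta\,\bar\sigma(b_0,b_1+a\zeta)]=O(a).$$
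Define $\rho_1,\rho_2$ by
$$\mathbb E[\sigma'(b_0+\eta g)(g-\rho_1)]=\rho_2\,\sigma'(\epsilon b_0),\tag{S.2}$$
$$\mathbb E[\{\mu_0-\sigma(b_0+\eta g)\}(g-\rho_1)]=\rho_2\,t\,\bar\sigma(\epsilon b_0,\epsilon b_1).\tag{S.3}$$
By Taylor expansion, this linear system in $(\rho_1,\rho_2)/\eta$ converges to (S.1). Thus $(\rho_1,\rho_2)/\eta\to(\bar\rho_1,\bar\rho_2)$. The equation
$$\pi\rho_2=(1-\pi)\epsilon^2\rho_1\tag{S.4}$$
therefore defines a probability $\pi$ that converges to a limit in $(0,1)$.

Next, let
$$F_p(b,\eta')=\eta^{-1}\big\{\mathbb E[\bar\sigma(b_0+\eta g,\,b+\eta'g)(g-\rho_1)]-\rho_2\,\bar\sigma(\epsilon b_0,\epsilon b)\big\}.$$
Uniformly for bounded $b$ and $\eta'=o(\eta)$, we have $F_p(b,\eta')\to F(b)$. We can therefore choose $b_2\in(-6,-1)$ with $F_p(b_2,0)=0$.

**Step 3: A tilt that masks the signal.** Let $\omega_1=\bar\sigma(b_0+\eta g,\,b_1+\eta g+a\zeta)$ and
$$f_g(\zeta)=1+\tau_1(g)\sin\zeta+\tau_2(g)(\cos\zeta-\mathbb E_\zeta\cos\zeta).$$
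For $|g|\le(8\log p)^{1/2}$, choose $\tau_1,\tau_2$ so that
$$\mathbb E_\zeta[f_g(\zeta)\,\sigma(b_1+\eta g+a\zeta)]=\mu_0,\qquad \mathbb E_\zeta[f_g(\zeta)\,\zeta\,\omega_1]=\mu_1(1+\rho_1g).\tag{S.5}$$
For the other values of $g$, which have probability at most $2p^{-4}$, set $\tau_1=\tau_2=0$.

To solve (S.5), multiply its second equation by $a$ and take $(a\tau_1,a^2\tau_2)$ as the unknowns. The central limit theorem and uniform integrability give $\mathbb E[\zeta\sin\zeta]\to e^{-1/2}$ and $\operatorname{Cov}(\zeta^2,\cos\zeta)\to-e^{-1/2}$. By Taylor expansion and the symmetry of $\zeta$, the coefficient matrix converges, uniformly over these $g$, to
$$e^{-1/2}\begin{pmatrix}\sigma'(b_1)&-\sigma''(b_1)/2\\ \bar\sigma(b_0,b_1)&-\partial_2\bar\sigma(b_0,b_1)\end{pmatrix}.$$
Its determinant is $-\sigma'(b_1)D/(2e)\ne0$. At $\tau_1=\tau_2=0$, both equations hold up to $O(\eta|g|)$. A solution therefore exists, and
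$$|f_g-1|\le C\eta|g|/a^2=Ca|g|,\qquad \tfrac12\le f_g\le\tfrac32,\tag{S.6}$$
with $C$ independent of $c_1$.

**Step 4: The models.** Split the coordinates into the first coordinate, $m/2$ blocks of size $p_1=\lfloor p/m\rfloor$, and a remainder of size at least $p/3$. A model is indexed by a $j$-subset $J$ of the remainder and an $\ell$-subset $S_i$ of each block. Put $w=\mathbf 1_J/\sqrt j$ and $u_i=\mathbf 1_{S_i}/\sqrt\ell$. Group the cluster sources into $m/2$ pairs. The coefficients are
$$\text{target: } b_0e_1+\eta w,\qquad \text{pair } i\text{: } b_1e_1+\eta w\pm au_i,\qquad \text{other sources: } b_2e_1.$$
Distances within the target's cluster are at most $t+c_1<2$. Distances between the clusters are at least 5. The outside contrasts have $\ell_1$ norm at most $10+d/2\le d$. The target is $s$-sparse, and all coefficients have norm at most 7.

To draw a covariate, first draw $x'$ as follows.

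- With probability $1-\pi$, set $x'=\epsilon e_1$.
- With probability $\pi$, set $x_1'=1$ and let the other coordinates be fair signs. At a source in pair $i$, multiply this law by the density $f_g(\zeta)$, where $g=w^\top x'$ and $\zeta=\pm u_i^\top x'$, with the sign of that source's coefficient.

Since $\mathbb E_\zeta f_g=1$, the coordinates outside the blocks have the same law at every site. Finally, multiply $x'$ by an independent symmetric variable in $\{0,\pm1\}$. This variable is nonzero with probability $\theta$ at the target and its cluster, and with probability $1-\theta$ elsewhere.

For $\theta\in[\theta_0,1-\theta_0]$, Assumption 1 holds with a constant depending only on $\theta_0$. It is immediate for the untilted law, and (S.6) transfers the moment bounds to the tilted one. Changing $(x,y)$ to $(-x,1-y)$ preserves the model, the loss and the weighted matrices. We may thus compute with $x'$, treating $\theta$ and $1-\theta$ as site weights.

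**Step 5: The pooled optimum.** The pooled loss is strictly convex. It is invariant under permutations of $J$, under sign changes of the other remainder coordinates, and under negation of any whole block, which swaps the two members of a pair. Hence $\beta^{\mathcal A}=b_Ae_1+\eta_Aw$. The coefficients are bounded by (F2) and continuous in $\theta$.

Consider the score equation in direction $w$. The outside responses are independent of $g$. By (S.5), so are the cluster responses, except on an event of probability at most $2p^{-4}$. Therefore
$$|\eta_A|\lesssim|\mathbb E[g\,\sigma(b_A+\eta_Ag)]|\lesssim\eta n_0/N+p^{-2}=o(\eta).$$
Let $\Gamma(b)=\pi\sigma(b)+(1-\pi)\epsilon\sigma(\epsilon b)$, which is increasing. The score equation in direction $e_1$ reads
$$\Gamma(b_A)=\vartheta\,\Gamma(b_1)+(1-\vartheta)\Gamma(b_2)+o(1),\qquad \vartheta=\frac{\theta n_{\mathcal C}}{\theta n_{\mathcal C}+(1-\theta)n_{\mathcal O}}.$$
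Since $b_2<-1$ and $b_1>5$, we can fix $\theta_0=\theta_0(\gamma)$ so that $b_A<0$ at $\theta=\theta_0$ and $b_A>4$ at $\theta=1-\theta_0$. In between, $b_A$ takes the values 0 and 4, where $F$ has opposite signs. We may therefore choose $\theta$ so that
$$F_p(b_A,\eta_A)=0.\tag{S.7}$$
None of the scalar parameters depends on $J$ or on the sets $S_i$.

**Step 6: Verification of Assumption 2.** Let $Q=I-\rho_1we_1^\top$. Both $Q^\top$ and its inverse have $\ell_1$ norm at most $1+|\rho_1|$, and
$$\widetilde\Sigma^{-1}\widetilde\Sigma_k=Q^\top(Q\widetilde\Sigma Q^\top)^{-1}(Q\widetilde\Sigma_kQ^\top)Q^{-\top}.$$
It suffices to bound the two middle factors. Up to a scalar in $[\theta_0,1]$, each of $Q\widetilde\Sigma Q^\top$ and $Q\widetilde\Sigma_kQ^\top$ has the form $\mathbb E[\omega\,(Qx')(Qx')^\top]$ for the corresponding weight $\omega$ and law of $x'$. By (F1), its eigenvalues lie in $[c,C]$.

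By symmetry, coordinates outside $\{1\}\cup J\cup\bigcup_iS_i$ contribute only diagonal entries. The diagonal blocks on $J$ and on each $S_i$ are linear combinations of $I$ and $\mathbf 1\mathbf 1^\top$. Such a block has $\ell_1$ norm at most three times its operator norm, and its inverse has the same form. The off-diagonal blocks involving $S_i$ vanish, except in the matrices $Q\widetilde\Sigma_kQ^\top$ of pair $i$. In particular, they vanish for $\widetilde\Sigma$, because the two members of the pair cancel.

Put $\tilde g=g-\rho_1x_1'$. In a column $l\notin J$, the entries in the rows $J$ all equal $j^{-1/2}\mathbb E[\omega x_l'\tilde g]$. For $l=1$, (S.4) gives
$$\mathbb E[\omega x_1'\tilde g]=\pi\big\{\mathbb E[\omega(g-\rho_1)\mid x_1'=1]-\rho_2\,\omega(\epsilon e_1)\big\}.\tag{S.8}$$
This vanishes for the target by (S.2), for the outside sources because $F_p(b_2,0)=0$, and for $\widetilde\Sigma$ by (S.7). These matrices are thus block diagonal. They and their inverses have bounded $\ell_1$ norm.

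It remains to treat a source in pair $i$. Given $x_1'=1$, its weight is $\omega_1$. We have $\mathbb E[(1+\rho_1g)(g-\rho_1)]=0$. So (S.5), with Cauchy–Schwarz on the exceptional values of $g$, gives under the tilted law
$$\mathbb E[\omega_1\zeta(g-\rho_1)]=O(p^{-2}),\qquad \mathbb E[\omega_1\zeta]=O(a).$$
The first bound makes the entries of the $(J,S_i)$ block $O(p^{-2})$. The second bounds the absolute sum of the $(1,S_i)$ block by $Ca\sqrt\ell\le C$. Finally,
$$t\,\omega_1=\sigma(b_1+\eta g+a\zeta)-\sigma(b_0+\eta g)-a\zeta\omega_1.$$
Together with (S.5) and (S.3), this identity shows that (S.8) is $O(p^{-2})$. Hence $\|Q\widetilde\Sigma_kQ^\top\|_1\le C$. All the models belong to $\mathcal M$ once $L\ge L_0(\gamma)$.

**Step 7: The sources carry almost no information on $J$.** Fix $J$ and draw the sets $S_i$ uniformly and independently. Compare the resulting mixture with a reference law. Under the reference law, the block coordinates of $x'$ are fresh fair signs whenever $x_1'=1$, and all other variables, including $y$, keep their joint law.

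For an observation from pair $i$ with $x\neq0$ and $x_1'=1$, the likelihood ratio given $S_i=S$ is
$$\Lambda_S=f_g(\zeta)\,\frac{\mathbb P(y\mid g,\zeta)}{\mathbb P(y\mid g)}.$$
For the other observations it is one. The function $\log\sigma$ is 1-Lipschitz and $|a\zeta|\le c_1$. With (S.6), this gives $|\Lambda_S-1|\le Ca(1+|g|+|\zeta|)$. Hence $\mathbb E(\Lambda_S-1)^2\le Ca^2$ under the reference law.

Given $(g,y)$, $\Lambda_S$ is a symmetric function of the signs in $S$, with mean one. Its Fourier coefficient on a subset depends only on the size of that subset. If $|S\cap S'|=q$, then $\binom qr/\binom\ell r\le q/\ell$ for $1\le r\le\ell$. Therefore
$$\mathbb E[\Lambda_S\Lambda_{S'}]\le1+Ca^2q/\ell.$$
A pair has $2n$ observations, and $na^2/\ell\le c_1^2n\Delta^{4/3}\le c_1^2\log p$. Fix $c_1$ so small that $(1+Ca^2q/\ell)^{2n}\le p^{q/8}$.

The overlap $q$ is hypergeometric, and its moment generating function is at most that of $\mathrm{Bin}(\ell,\ell/p_1)$. Multiplying over the pairs gives
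$$1+\chi^2\le\exp(m\ell^2p^{1/8}/p_1)\le\exp(8N^3p^{-7/8})\to1.$$
Now modify the reference law by making the cluster responses at $x_1'=1$ independent Bernoulli$(\mu_0)$ variables. By (S.5), this changes it by at most $2Np^{-4}$ in total variation. In the resulting law, only the target sample depends on $J$.

**Step 8: Fano's inequality.** A uniform $j$-subset of the remainder shares more than $j/2$ elements with a given one with probability at most $2^j(3j/p)^{j/2}\le p^{-j/4}$. A greedy choice thus gives at least $p^{j/4}$ sets $J$ whose target coefficients are pairwise at least $\eta$ apart.

The Kullback–Leibler divergence of the target sample from its law with $\eta=0$ is at most $n_0\eta^2/8\le c_1^6\,j\log p/4$. Let $J$ be uniform on the packing. By Fano's inequality, under the last law of Step 7, any estimator has error below $\eta/2$ with probability at most $c_1^6+o(1)$. By Step 7, the same holds under the mixture of true models. Since $\eta\ge c_1^3\Delta/3$, the theorem follows. ∎

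### S.3 Proof of Theorem 2

We condition throughout on the folds already used. In pooled averages, the fold average of site $k$ receives weight $\alpha_k$.

**Step 1: The list and two simple estimators.** Let $\mathcal G$ consist of the $s$-sparse vectors of norm at most $L$ with entries in $N^{-1}\mathbb Z$. Then $\log|\mathcal G|\lesssim s\log p$ and $\operatorname{dist}(\beta,\mathcal G)\le\sqrt s/N$. Selection from $\mathcal G$ on the target has error $O\{(s\log p/n_0)^{1/2}\}$.

If $d\le(\log p/n_{\mathcal C})^{1/2}$, selection from $\mathcal G$ on pooled data has error $O(R)$, by (F2) and Lemma S.1, and we are done.

Otherwise, let $\mathcal U$ be a $\phi(d,n_{\mathcal C})$-net of the $\ell_1$ ball of radius $Ld$. By (F3), $\log(p|\mathcal U|)\lesssim n_{\mathcal C}R^2$. Project all lists onto a fixed Euclidean ball containing $\beta$ and $\beta^{\mathcal A}$. Pooled selection from $\mathcal G+\mathcal U$ gives $\widehat\beta^{\mathcal A}$ with $\|\widehat\beta^{\mathcal A}-\beta^{\mathcal A}\|\lesssim R$. The list $\mathcal B=\widehat\beta^{\mathcal A}-\mathcal U$ contains a point $b^\circ$ such that
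$$\|b^\circ-\beta\|\lesssim R,\qquad \log(p|\mathcal B|)\lesssim n_{\mathcal C}R^2.\tag{S.9}$$
Replacing $\mathcal U$ by a $T$-net in the definition of $\mathcal B$, and selecting on the target, gives an estimator with error $O(R+T)$. When $T=d$, use $\widehat\beta^{\mathcal A}$ itself instead.

Define $H_b=\sum_k\alpha_k\mathbb E_k[\bar\sigma(x^\top b,x^\top\widehat\beta^{\mathcal A})xx^\top]$, and let $\widehat H_b$ be its empirical version. By (F1), $H_b$ is Lipschitz in $b$ and $\|H_{b^\circ}-\widetilde\Sigma\|\lesssim R$. By Hoeffding's inequality and (S.9), with high probability,
$$\max_{b\in\mathcal B,\ w\in\mathcal W}\|(\widehat H_b-H_b)w\|_\infty\lesssim R.\tag{S.10}$$

**Step 2: Small radius.** Take
$$\Psi(b)=\frac1m\sum_{k=1}^m\mathbb E_k[\{y-\sigma(x^\top b)\}x],\qquad h_b(w)=Ld_{\mathcal C}\|H_bw\|_\infty.$$
We check Lemma S.2 with $\xi=CR$. Condition (a) follows from (F1). The Lipschitz constant in (b) is $O(d_{\mathcal C})$, so it is at most $c_0/16$ when $d_{\mathcal C}\le c_*$. The rest of (b) holds because the rows of $H_b$ have bounded norm.

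By (1) and Assumption 2, $\Psi(\beta)=\widetilde\Sigma u$ with $\|u\|_1\le Ld_{\mathcal C}$. Since $\Psi$ is Lipschitz, this gives (c). Condition (d) follows from Hoeffding's inequality, (S.9) and (S.10). The error is therefore $O(R)$.

**Step 3: Constant radius, reweighting the score.** Now let $c_*<d_{\mathcal C}\le L$ and $\lambda=(\log p/n)^{1/2}$. In view of Step 1, it remains to obtain error $O(R+\lambda^{3/2})$, and we may assume that $R+\lambda^{3/2}\le T$.

Suppose that a pilot $\check b$ has error at most a known $\nu\lesssim T$. Step 1 supplies the first such pilot. Put $r=\lambda^{1/2}+\nu\lesssim p^{-\gamma/3}$.

Take a $\lambda^{1/2}$-net of the $\ell_1$ ball of radius $d_{\mathcal C}$. Its log-cardinality is $O(n\lambda)$. Each cluster source selects $\check b+\widehat\delta_k$, with $\widehat\delta_k$ in this net. By Lemma S.1, the errors $e_k=\delta_k-\widehat\delta_k$ satisfy $\|e_k\|\lesssim r$ for all $k$, with high probability. Also $\|e_k\|_1\le2L$.

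Write $t_0=x^\top\check b$ and $t_k=x^\top(\check b+\widehat\delta_k)$. Define the known functions
$$W_k(x)=\frac{\bar\sigma(t_0,t_k)}{\sigma'(t_k)},\qquad \kappa_k(x)=\tfrac12W_k(x)\sigma''(t_k)-\partial_2\bar\sigma(t_0,t_k).$$
Since $|t_k-t_0|\le L$ and $\log\sigma'$ is 1-Lipschitz, we have $e^{-L}\le W_k\le e^L$ and $|\kappa_k|\le C$. Take
$$\Psi(b)=\frac1m\sum_{k=1}^m\mathbb E_k\big[W_k(x)\{y-\sigma(x^\top(b+\widehat\delta_k))\}x\big].$$
By (F1), this map is Lipschitz and satisfies (a).

Put $z=x^\top(\beta-\check b)$ and $u=x^\top e_k$. At $b=\beta$, the weighted residual has conditional mean $W_k\,\bar\sigma(t_k+z,t_k+z+u)\,u$. The weight in $\widetilde\Sigma_k$ is $\bar\sigma(t_0+z,t_k+z+u)$. By the choice of $W_k$ and $\kappa_k$,
$$W_k\,\bar\sigma(t_k+z,t_k+z+u)-\bar\sigma(t_0+z,t_k+z+u)=\kappa_ku+O(|z|+u^2).$$
Consequently, for unit $w$,
$$\Psi(\beta)^\top w=w^\top\widetilde\Sigma\bar u+\frac1m\sum_{k=1}^m\mathbb E_k[\kappa_k(x^\top e_k)^2x^\top w]+O(r\nu+r^3),\tag{S.11}$$
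where $\bar u=m^{-1}\sum_k\widetilde\Sigma^{-1}\widetilde\Sigma_ke_k$. Assumption 2 gives $\|\bar u\|_1\le2L^2$, and (F1) gives $\|\bar u\|\lesssim r$.

**Step 4: The allowance.** Let $q=p\wedge\lceil r^{-2}\rceil$. Let $\mathcal V$ be a union of symmetric $\frac12$-nets of the unit spheres on all $q$-sets of coordinates, with $\log|\mathcal V|\lesssim q\log p$.

Every vector $e$ with $\|e\|_1\lesssim1$ and $\|e\|\lesssim r$ lies in $Cr\operatorname{conv}(\mathcal V)$. Indeed, split its coordinates into groups of $q$ by decreasing magnitude. The norms of the groups sum to at most $\|e\|+\|e\|_1/\sqrt q$, and there is only one group if $q=p$. Each $q$-sparse unit vector lies in $2\operatorname{conv}(\mathcal V)$.

For a large constant $C_1$, define
$$h_b(w)=C_1r\max_{v\in\mathcal V}|v^\top H_bw|+\frac{C_1r^2}{m}\sum_{k=1}^m\max_{v,v'\in\mathcal V}\big|\mathbb E_k[\kappa_k\,(x^\top v)(x^\top v')(x^\top w)]\big|.$$
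Then (S.11) gives (c) with $\xi=C(R+r\nu+r^3)$.

Each linear functional of $w$ inside a maximum has bounded norm. Hence $h_b(w)\lesssim r$ for unit $w$, and $\mathbb Eh_b(G)\lesssim r\sqrt{q\log p}\lesssim\sqrt{\log p}$. The Lipschitz constant in $b$ is $O(r)=o(1)$. Since $d_{\mathcal C}>c_*$, condition (b) holds.

**Step 5: Estimating the allowance.** Replace expectations by averages over fresh folds. The score is estimated to within $O(R)$, as in Step 2. So is the first term of $h_b$, by (S.10) and $r\|v\|_1\le2$. The error in the second term is at most $C_1Z(w)$, where
$$Z(w)=\frac{r^2}{m}\sum_{k=1}^m\max_{v,v'\in\mathcal V}\big|(\widehat{\mathbb E}_k-\mathbb E_k)[\kappa_k\,(x^\top v)(x^\top v')(x^\top w)]\big|.$$

Note that $r^2|x^\top v||x^\top v'|\le r^2q\le2$. Truncating $x^\top w$ at $M=C\sqrt{\log p}$ therefore changes $\mathbb EZ(w)$ by at most $1/N$. After truncation, the $i$th absolute moment of the expression in brackets is at most $i!\,C^iM^{i-2}$ for $i\ge2$. Bernstein's inequality and a union bound over $\mathcal V^2$ give
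$$\mathbb EZ(w)\lesssim r^2\Big(\sqrt{\frac{q\log p}{n}}+M\frac{q\log p}{n}\Big)+\frac1N\lesssim r\lambda+M\lambda^2+\frac1N\lesssim r^3.$$

Now reveal the observations one at a time. The martingale increments of $Z(w)$ are bounded by $C(1+|x_i^\top w|)/n_{\mathcal C}$, so they are conditionally sub-Gaussian with scale $C/n_{\mathcal C}$. By Azuma's inequality and (S.9), with high probability $Z(w)\le\mathbb EZ(w)+CR$ for all $w\in\mathcal W$. This proves (d).

**Step 6: Iteration.** Lemma S.2 yields a new pilot with error at most
$$C(R+r\nu+r^3)\le C'(R+\lambda^{3/2})+C'p^{-\gamma/3}\nu.$$
This is again $O(T)$, so the round can be repeated. Since $R\ge N^{-1/2}\ge p^{-1/(2\gamma)}$, the error is $O(R+\lambda^{3/2})$ after $\lceil2/\gamma^2\rceil$ rounds.

Among this estimator and the two simple estimators of Step 1, use the one with the smallest bound. Its error is $O(R+\Delta)$. The proof uses a bounded number of folds and $O(N)$ high-probability events, so the total failure probability is at most $1/N$. ∎

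### S.4 Proof of Proposition 4

**Step 1: The assumptions.** Let $w=(0,1,\dots,1)^\top/\sqrt{p-1}$. Then $x=x_1e_1+f(x_1)w+z$, where $z_1=0$ and, given $x_1$, the other coordinates of $z$ are independent, centered and bounded, with variance at least $3/4$. Since $\mathbb Ef(x_1)=0$, Assumption 1 holds with an absolute constant. Assumption 3 holds with $\gamma=1/9$.

The definition of $b_3$ and the orthogonality of $f$ to each $\sigma(b_kx_1)$ make the pooled score vanish at $e_1$. Hence $\beta^{\mathcal A}=\beta$ and $\widetilde\Sigma=\widetilde\Sigma_0$.

The off-diagonal part of the first column of $\widetilde\Sigma_k$ is $\mathbb E[\bar\sigma(x_1,b_kx_1)x_1f(x_1)]\,w$. It vanishes by the choice of $f$. The remaining block is a combination of $I$ and $\mathbf 1\mathbf 1^\top$ with eigenvalues in $[c,C]$. Assumption 2 follows as in Step 6 of Section S.2.

**Step 2: The cluster optimum.** By symmetry and (F2), the population minimizer for sites 0, 1 and 2 is $\beta^{\mathcal C}=a_pe_1+\tau_pw$, with $a_p$ and $\tau_p$ bounded. Suppose that $\tau_p\to0$ along a subsequence. The target's weight tends to zero, so the score equation in direction $e_1$ forces $a_p\to b_*$. The equation in direction $w$ then gives $\mathbb E[f(x_1)\sigma(b_*x_1)]=0$, a contradiction. Thus $\liminf|\tau_p|>0$.

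**Step 3: The estimator.** Let $\widehat b$ be the Trans-GLMC fit after its cluster stage. By the optimality conditions, the empirical gradient of that stage's loss at $\widehat b$ has Euclidean norm at most $\sqrt p\,\lambda_2=o(1/p)$.

Each function $\sigma(x^\top b)$ is an average of indicators of half-spaces. The VC inequality therefore bounds the mean square of the uniform deviation of each gradient coordinate by $Cp/p^4$. So the population gradient at $\widehat b$ has norm $O_P(1/p)$. Convexity and (F1) give $\|\widehat b-\beta^{\mathcal C}\|=O_P(1/p)$, and hence $\|\widehat b-\beta^{\mathcal C}\|_1=o_P(1)$.

It follows that the target's empirical loss at $\widehat b$ is $O_P(1)$. The loss is nonnegative, so the final correction $\widehat v$ satisfies $\lambda_3\|\widehat v\|_1=O_P(1)$. Therefore $|w^\top\widehat v|=O_P(\sqrt{n_0/p})=o_P(1)$, and
$$\|\widehat b+\widehat v-\beta\|\ge|w^\top(\widehat b+\widehat v)|=|\tau_p|+o_P(1).\qquad∎$$
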